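# Measurability of Stochastic Extremals without Kuhn–Tucker Conditions

Claude

*Autonomous unpublished manuscript*

**Summary:** We consider stochastic programs whose real-valued data remain measurable when a measurable function is substituted for the decision variable. For upper semicontinuous data on a closed subset of $\mathbb R^n$, the optimal value is the limit of a transfinite sequence of measurable relaxed values. If the data are Borel and the parameter space is standard Borel, the value is measurable exactly when it equals one member of this sequence. For convex data on a convex Borel set $X\subset\mathbb R^n$, $n$ steps suffice, and the value is measurable over every measurable space, without semicontinuity or constraint qualification. Measurability of the data at fixed points suffices for all convex programs on $X$ if and only if $X$ has at most countably many faces.

Kall and Oettli [1] showed that the optimal value of an upper semicontinuous stochastic program is measurable whenever it is the limit of the values obtained by relaxing the constraint. Their main theorems use a Kuhn–Tucker condition to secure this. For general convex programs they either modify the optimal value or assume lower semicontinuity on a closed domain, as in [2].

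The standard theory offers three other routes. Normal integrands require lower semicontinuity [3, Theorem 14.37]. The projection theorem requires a complete σ-algebra [4, Theorem III.23]. The Arsenin–Kunugui theorem requires a standard Borel space and σ-compact sections [5, 18.18]; see also [6]. None of them covers all convex programs: a function that vanishes inside a disc is convex whatever nonnegative values it takes on the boundary. Recently Clerico [7] dispensed with lower semicontinuity in the related problem of selecting subgradients over a standard Borel space.

Here the relaxation of [1] is iterated. This gives a condition which replaces the Kuhn–Tucker condition and which, in the standard Borel case, is also necessary (Theorem 1). For convex programs it removes all three of the above restrictions (Theorem 2). Both theorems need the data to be measurable along measurable functions, which is more than [1] assumes. Theorem 3 determines the convex domains on which the assumption of [1] is enough, and Theorem 4 treats optimal solutions.

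The iteration is modelled on the Cantor–Bendixson derivative, and the necessity proof rests on Lusin's boundedness principle. The dimension count in the convex case is akin to the facial reduction of Borwein and Wolkowicz [8].

**1.** Let $\Omega$ be a measurable space, let $X\subset\mathbb R^n$ be nonempty, and let $F,f:X\times\Omega\to\mathbb R$. With $\inf\emptyset=+\infty$, put

$$S(\omega)=\{x\in X\mid f(x,\omega)\le0\},\qquad \Phi(\omega)=\inf\{F(x,\omega)\mid x\in S(\omega)\}.$$

Convexity and semicontinuity always refer to $x$ and are required for every $\omega$. The argument $\omega$ is often omitted.

A function $g:X\times\Omega\to\mathbb R$ is *separately measurable* if $g(x,\cdot)$ is measurable for each $x$. This is the assumption of [1]. It is *superpositionally measurable*, or *sup-measurable*, if $g(y(\cdot),\cdot)$ is measurable for each measurable $y:\Omega\to X$. Joint measurability, meaning measurability for the product σ-algebra, implies sup-measurability.

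A multivalued mapping $G$ from $\Omega$ to $\mathbb R^n$, possibly with empty values, is *measurable* if $\{\omega\mid G(\omega)\cap O\ne\emptyset\}$ is measurable for every open $O$. Thus $G$ is measurable if and only if $\operatorname{cl}G$ is. The following facts hold on every measurable space [3, 14.11 and 14.5].

(M1) A countable intersection of closed-valued measurable mappings is measurable.

(M2) If $G$ is closed-valued and measurable, there are measurable functions $y_1,y_2,\dots$ on $\{G\neq\emptyset\}$ whose values form a dense subset of $G(\omega)$.

Selections with values in $X$ are extended to all of $\Omega$ by a fixed point of $X$.

Given sets $U_1,U_2,\dots\subset\mathbb R^n$, define the *reduction* of a set $K$ by

$$K'=K\cap\bigcap_{k\ge1}\operatorname{cl}(K\cap U_k).\tag{1}$$

We apply this with $U_k(\omega)=\{x\in X\mid f(x,\omega)<1/k\}$. For countable ordinals let

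$$X_0=X,\qquad X_{\alpha+1}=X_\alpha',\qquad X_\lambda=\bigcap_{\alpha<\lambda}X_\alpha\quad(\lambda\text{ a limit}),$$

and define the relaxed values

$$\Phi_\alpha(\omega)=\sup_k\,\inf\{F(x,\omega)\mid x\in X_\alpha(\omega),\ f(x,\omega)<1/k\}.$$

The sets $X_\alpha$ decrease and contain $S$. Therefore

$$\inf_{X_\alpha}F\le\Phi_\alpha\le\Phi_\beta\le\Phi\qquad(\alpha\le\beta).\tag{2}$$

The function $\Phi_0$ is the function $\sup_k\tau_k$ of [1], and the hypotheses of [1, Theorem 1] serve to force $\Phi=\Phi_0$.

<u>Theorem 1:</u> *Let $X$ be closed, and let $F$ and $f$ be upper semicontinuous and sup-measurable.*

*(a) Every $\Phi_\alpha$ is measurable, and for each $\omega$ there is a countable $\alpha$ with $\Phi_\alpha(\omega)=\Phi(\omega)$. In particular, $\Phi$ is measurable if*

$$\Phi=\Phi_\alpha\ \text{ on all of }\Omega\text{ for some countable ordinal }\alpha.\tag{R}$$

*(b) If $\Omega$ is a standard Borel space and $F,f$ are jointly measurable, then $\Phi$ is measurable if and only if* (R) *holds.*

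Proof: (a) The sets $X_\alpha(\omega)$ are closed. Suppose that $X_\alpha$ is measurable, and choose $y_i$ for it by (M2). Since $U_k$ is open in $X$, the set $X_\alpha\cap U_k$ meets an open set $O$ if and only if $X_\alpha\neq\emptyset$ and

$$y_i(\omega)\in O,\quad f(y_i(\omega),\omega)<1/k\qquad\text{for some }i.$$

Hence $X_\alpha\cap U_k$ is measurable, and by (M1) so is $X_{\alpha+1}$. Limit ordinals are also covered by (M1). Thus all $X_\alpha$ are measurable. The sets $\{F<r\}$ are open in $X$ as well, so on $\{X_\alpha\ne\emptyset\}$ we have

$$\Phi_\alpha(\omega)=\sup_k\,\inf\{F(y_i(\omega),\omega)\mid i\in\mathbb N,\ f(y_i(\omega),\omega)<1/k\}.$$

Elsewhere $\Phi_\alpha=+\infty$. So $\Phi_\alpha$ is measurable.

Now fix $\omega$. Since $\mathbb R^n$ has a countable base, $X_{\alpha+1}=X_\alpha$ for some countable $\alpha$. Then every $X_\alpha\cap U_k$ is open and dense in $X_\alpha$, and Baire's theorem gives $X_\alpha=\operatorname{cl}S$. The relatively open set $\{F<r\}$ meets $\operatorname{cl}S$ only if it meets $S$, whence

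$$\inf_{\operatorname{cl}S}F=\Phi.\tag{3}$$

By (2), $\Phi_\alpha(\omega)=\Phi(\omega)$.

(b) Assume that $\Phi$ is measurable. Fix a rational $r$, and put

$$Z=\{\omega\mid\Phi(\omega)\ge r\},\qquad U_0(\omega)=\{x\in X\mid F(x,\omega)<r\}.$$

Let $\mathcal V$ be a countable base of $X$ consisting of nonempty bounded sets. By the Kunugui–Novikov theorem [5, 28.7], a Borel subset of $X\times\Omega$ with open sections in $X$ has the form $\bigcup_{V\in\mathcal V}V\times B_V$ with Borel sets $B_V$. So there are Borel sets $B(k,V)$ with

$$U_k(\omega)=\bigcup\{V\in\mathcal V\mid\omega\in B(k,V)\}\qquad(k\ge0).$$

After replacing $B(k,V)$ by the union of the $B(k,W)$ with $W\supset V$, we may assume that $V\subset W$ implies $B(k,W)\subset B(k,V)$.

Let $T(\omega)$ be the tree of all finite sequences $(V_0,\dots,V_m)$ from $\mathcal V$, including the empty one, such that

$$\omega\in B(k,V_k)\quad(0\le k\le m),\qquad \operatorname{cl}V_k\subset V_{k-1}\quad(1\le k\le m).$$

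The map $\omega\mapsto T(\omega)$ is Borel. By compactness, an infinite branch yields a point of $\bigcap_{k\ge0}U_k(\omega)$, that is, a feasible point with $F<r$. Hence $T(\omega)$ is well-founded for $\omega\in Z$.

Since $Z$ is Borel, these trees form an analytic set. The ranks in an analytic set of well-founded trees have a countable bound [5, 31.2]. Let $\alpha(r)$ be a countable ordinal exceeding the rank of every node of every $T(\omega)$ with $\omega\in Z$.

We claim that, for $\omega\in Z$, a node $(V_0,\dots,V_m)$ with $V_m\cap X_\beta(\omega)\ne\emptyset$ has rank at least $\beta$. We use induction on $\beta$; the zero and limit cases are immediate. If $V_m$ meets $X_{\beta+1}$, then by (1) it contains a point $y\in X_\beta\cap U_{m+1}$. Choose $W\ni y$ with $\omega\in B(m+1,W)$, and then $V\in\mathcal V$ with

$$y\in V\subset\operatorname{cl}V\subset W\cap V_m.$$

The sequence $(V_0,\dots,V_m,V)$ is a node, and its rank is at least $\beta$ by the induction hypothesis. This proves the claim.

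Consequently $X_{\alpha(r)}(\omega)$ does not meet $U_0(\omega)$ when $\omega\in Z$. By (2), $\Phi_{\alpha(r)}\ge r$ wherever $\Phi\ge r$. Hence (R) holds with $\alpha=\sup_{r\in\mathbb Q}\alpha(r)$. q.e.d.

If $X$ is a countable union of closed sets $X^j$, the theorem holds with $\inf_j\Phi^j_\alpha$ in place of $\Phi_\alpha$, where $\Phi_\alpha^j$ is formed on $X^j$. In (b) one uses the same set $Z$ for all $j$.

*Example 1.* Condition (R) can fail. Let $X=\Omega=[0,1]$, and choose open sets $O_k$ in the square whose intersection has a non-Borel projection onto $\Omega$. Put $F=0$ and $f=\sum_k2^{-k}(1-\mathbf 1_{O_k})$. Then $f$ is upper semicontinuous and Borel, and $\Phi$ is finite exactly on that projection.

*Example 2.* No fixed $\alpha$ in (R) serves for all programs, even if $\Omega$ is a single point. Let $X=\{p_1,p_2,\dots\}\subset\mathbb R$ be compact, and put $F=0$, $f(p_j)=1/j$. Then $X_\alpha$ is the $\alpha$-th Cantor–Bendixson derivative of $X$. Given $\alpha$, we can choose $X$ so that $X_\alpha$ is infinite. Then $\Phi_\alpha=0$, whereas $\Phi=+\infty$.

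For a large class of nonconvex constraints, however, (R) is automatic.

<u>Corollary 1:</u> *Let $X$ be closed, and let $F,f$ be upper semicontinuous and sup-measurable. Suppose that each $f(\cdot,\omega)$ is semialgebraic or, more generally, definable in an o-minimal expansion of the real field, which may depend on $\omega$. Then $\Phi=\Phi_n$, and $\Phi$ is measurable.*

Proof: Fix $\omega$. For finite $j$, the set $X_{j+1}$ consists of those $x\in X_j$ such that for every $\varepsilon>0$ some $y\in X_j$ satisfies $\|y-x\|<\varepsilon$ and $f(y)<\varepsilon$. So $X_j$ and $E_j=X_j\setminus\operatorname{cl}S$ are definable.

The set $E_j$ is open in $X_j$, and $f>0$ on it. Hence no continuity point of $f|E_j$ belongs to $X_{j+1}$. If $E_j\neq\emptyset$, partition it into finitely many cells on which $f$ is continuous [9, Ch. 3, (2.11)]. The discontinuities of $f|E_j$ lie in the frontiers $\operatorname{cl}A\setminus A$ of these cells $A$. Each frontier has smaller dimension than its cell [9, Ch. 4, (1.8)]. Thus $\dim E_{j+1}<\dim E_j$.

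It follows that $E_n$ is finite, so $X_n\cap U_k\subset\operatorname{cl}S$ for large $k$. Now (3) gives $\Phi_n\ge\Phi$. q.e.d.

**2.** In this section $X$ is convex but need not be closed. We call $g:X\times\Omega\to\mathbb R$ *admissible* if each $g(\cdot,\omega)$ is the sum of a real convex function and a real upper semicontinuous function on $X$. In particular, all convex functions and all upper semicontinuous functions are admissible. We write $\operatorname{ri}$ for the relative interior and use its elementary properties [10, §6].

<u>Lemma 1:</u> *Let $K_0,U_1,U_2,\dots\subset\mathbb R^n$ be convex. Put $T=K_0\cap\bigcap_kU_k$, and define $K_{j+1}=K_j'$ by* (1). *Then $K_n\subset\operatorname{cl}T$, or $K_n$ is a single point. In both cases*

$$T\subset K_{n+1}\subset\operatorname{cl}T.$$

Proof: The $K_j$ are convex, decrease, and contain $T$. We may assume $K_n\ne\emptyset$. Suppose that $\dim K_{j+1}=\dim K_j$ for some $j<n$. Then the three sets

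$$K_{j+1}\subset\operatorname{cl}(K_j\cap U_k)\subset\operatorname{cl}K_j$$

have the same affine hull. Consequently, for every $k$,

$$\operatorname{ri}K_{j+1}\subset\operatorname{ri}\operatorname{cl}(K_j\cap U_k)=\operatorname{ri}(K_j\cap U_k)\subset U_k .$$

So $\operatorname{ri}K_{j+1}\subset T$, and $K_n\subset K_{j+1}\subset\operatorname{cl}T$.

If there is no such $j$, the dimension drops $n$ times and $K_n=\{p\}$. Then $K_{n+1}$ is empty unless $p\in T$. q.e.d.

The next lemma uses the approximation along segments from [1, Corollary 2].

<u>Lemma 2:</u> *Let $g$ be admissible, let $K\subset X$ be convex, and let $D$ be a dense subset of $\operatorname{ri}K$. Then $\inf_Kg=\inf_Dg$ for every $\omega$.*

Proof: Let $x\in K$ and $z\in\operatorname{ri}K$. For $0<\lambda\le1$ the point $x_\lambda=x+\lambda(z-x)$ lies in $\operatorname{ri}K$. The inequality $\limsup_{\lambda\downarrow0}g(x_\lambda)\le g(x)$ holds for both summands of $g$, hence for $g$. So the infima over $K$ and $\operatorname{ri}K$ agree. The restriction of the convex summand to $\operatorname{ri}K$ is continuous. Thus $g|\operatorname{ri}K$ is upper semicontinuous, and its infimum equals that over $D$. q.e.d.

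We also need a familiar variant of (M2).

<u>Lemma 3:</u> *If $G$ is measurable and convex-valued, there are measurable functions $x_1,x_2,\dots$ on $\{G\ne\emptyset\}$ whose values form a dense subset of $\operatorname{ri}G(\omega)$.*

Proof: Choose $y_i$ for $\operatorname{cl}G$ by (M2), and put

$$\lambda_i=\frac{2^{-i}}{1+\|y_i\|},\qquad z=\frac{\sum_i\lambda_iy_i}{\sum_i\lambda_i}.$$

Then $z$ is measurable and lies in $\operatorname{cl}G$. Since all weights are positive, a hyperplane supporting $\operatorname{cl}G$ at $z$ contains every $y_i$, hence all of $G$. Therefore $z\in\operatorname{ri}G$. The functions $y_i+(z-y_i)/m$, with $i,m\ge1$, have the required property. q.e.d.

Let $\mathcal H$ be the class of convex-valued mappings $G$ such that $G\cap C$ is measurable for every measurable $C$ with closed convex values. Taking $C=\mathbb R^n$ shows that the members of $\mathcal H$ are measurable. The main point of the following lemma is that within $\mathcal H$ the rule (M1) holds without closedness.

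<u>Lemma 4:</u> *(a) $\mathcal H$ contains all measurable mappings with closed convex values. It is closed under increasing countable unions and under countable intersections.*

*(b) Every convex Borel set, regarded as a constant mapping, belongs to $\mathcal H$.*

*(c) Let $X$ be a convex Borel set, and let $g$ be admissible, quasiconvex and sup-measurable. Then $\omega\mapsto\{x\in X\mid g(x,\omega)\le0\}$ belongs to $\mathcal H$.*

Proof: Throughout, let $C$ be measurable with closed convex values.

(a) The first assertion follows from (M1), and the assertion on unions is clear. Let $G_1,G_2,\ldots\in\mathcal H$. For each $\omega$ apply Lemma 1 with $K_0=C(\omega)$ and $U_k=G_k(\omega)$.

If $K_j$ is measurable with closed convex values, then every $K_j\cap G_k$ is measurable, because $G_k\in\mathcal H$. By (1) and (M1), $K_{j+1}$ is again measurable with closed convex values. Lemma 1 gives

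$$K_{n+1}=\operatorname{cl}\Big(C\cap\bigcap_kG_k\Big).$$

Hence $C\cap\bigcap_kG_k$ is measurable.

(b) By a theorem of Preiss [11], the convex Borel subsets of $\mathbb R^n$ form the smallest class that contains the closed convex sets and is closed under increasing countable unions and decreasing countable intersections. So (b) follows from (a).

(c) By (b), $K=X\cap C$ is measurable. Choose $x_i$ for $K$ by Lemma 3, and let $O$ be an open ball. Those $x_i(\omega)$ which lie in $O$ form a dense subset of $O\cap\operatorname{ri}K=\operatorname{ri}(K\cap O)$. By Lemma 2, the set $\{g<1/k\}\cap C$ meets $O$ if and only if $K\ne\emptyset$ and

$$x_i(\omega)\in O,\quad g(x_i(\omega),\omega)<1/k\qquad\text{for some }i.$$

This is a measurable condition, and every open set is a countable union of balls. So the convex-valued mapping $\{g<1/k\}$ belongs to $\mathcal H$. Intersect over $k$ and use (a). q.e.d.

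<u>Theorem 2:</u> *Let $\Omega$ be any measurable space, let $X\subset\mathbb R^n$ be a convex Borel set, and let $F,f:X\times\Omega\to\mathbb R$ be sup-measurable and convex. Then $\Phi$ is measurable, and $\Phi=\Phi_n$. Instead of convexity it suffices that $F$ and $f$ be admissible and $f$ be quasiconvex.*

Proof: By Lemma 4(c), $S$ is measurable. Choose $x_i$ for $S$ by Lemma 3. Lemma 2 gives

$$\Phi(\omega)=\inf_iF(x_i(\omega),\omega)\qquad\text{whenever }S(\omega)\ne\emptyset.\tag{4}$$

Elsewhere $\Phi=+\infty$. Hence $\Phi$ is measurable.

Now fix $\omega$ and apply Lemma 1 with $K_0=X$ and $U_k=\{f<1/k\}$. If $X_n\subset\operatorname{cl}S$, then $X_n$ and $S$ have the same relative interior. Lemma 2 gives $\inf_{X_n}F=\Phi$, and (2) gives $\Phi_n=\Phi$. If $X_n=\{p\}$, then $\Phi_n$ and $\Phi$ both equal $F(p)$ when $f(p)\le0$, and both equal $+\infty$ otherwise. q.e.d.

For standard Borel $\Omega$ and jointly measurable convex data, the measurability assertion can also be obtained from the classical Lusin–Souslin theorem, and we claim no novelty for that case. Example 5 below shows that for general $\Omega$ there is no projection theorem for sets with convex sections from which Theorem 2 could be read off.

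The following consequence contains Corollaries 1 and 3 of [1], in which $X$ is closed.

<u>Corollary 2:</u> *Let $X$ be a convex Borel set, and let $F,f$ be convex, lower semicontinuous on $X$, and separately measurable. Then $\Phi$ is measurable.*

Proof: On $\operatorname{ri}X\times\Omega$ the function $F$ is continuous in $x$ and measurable in $\omega$, hence jointly measurable. Fix $z\in\operatorname{ri}X$. Convexity and lower semicontinuity give

$$F(x,\omega)=\lim_{m\to\infty}F\big(x+(z-x)/m,\ \omega\big)\qquad(x\in X).$$

So $F$ is jointly measurable on $X\times\Omega$. The same holds for $f$, and Theorem 2 applies. q.e.d.

The freedom to choose $\Omega$ arbitrarily has consequences even for programs on the unit interval. Recall that a function is $\Sigma^0_\xi$-measurable if its inverse images of open sets belong to the Borel class $\Sigma^0_\xi$.

<u>Corollary 3:</u> *For every convex Borel set $X$ and every countable ordinal $\xi\ge1$ there is a countable ordinal $\eta$ with the following property. If $\Omega=[0,1]$, and $F,f$ are convex in $x$ and $\Sigma^0_\xi$-measurable on $X\times[0,1]$, then $\Phi$ is $\Sigma^0_\eta$-measurable.*

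Proof: Let $W\subset2^{\mathbb N}\times X\times[0,1]$ be a Borel set universal for the $\Sigma^0_\xi$ subsets of $X\times[0,1]$ [5, 22.3]. For $z=(z_r)\in(2^{\mathbb N})^{\mathbb Q}$ put

$$g_z(x,t)=\inf\{r\in\mathbb Q\mid(z_r,x,t)\in W\}.$$

This is a Borel function of $(z,x,t)$, and every real $\Sigma^0_\xi$-measurable function is some $g_z$. Let $Z$ be the set of those $z$ for which $g_z$ is real-valued and convex in $x$. We do not need $Z$ to be Borel.

Apply Theorem 2 on the separable metrizable space $Z\times Z\times[0,1]$ with its Borel σ-algebra. At $(z,z',t)$ take the objective $g_z(\cdot,t)$ and the constraint function $g_{z'}(\cdot,t)$. The optimal value is Borel, hence $\Sigma^0_\eta$-measurable for some countable $\eta$. The same is then true of each of its sections with $(z,z')$ fixed. q.e.d.

**3.** We now examine the hypotheses, beginning with sup-measurability. A *face* of a convex set $X$ is a convex subset that contains both endpoints of every segment in $X$ whose relative interior it meets. The relative interiors of the nonempty faces partition $X$. For a face $G$, the set $G\setminus\operatorname{ri}G$ is a union of faces of $X$ of lower dimension, and $G=X\cap\operatorname{aff}G$; see [10, §18]. The definition also yields the following fact.

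(E) A nonnegative convex function on a face, extended by zero, is convex on $X$.

<u>Theorem 3:</u> *For a nonempty convex set $X\subset\mathbb R^n$ the following are equivalent.*

*(i) $\Phi$ is measurable for every measurable space $\Omega$ and all convex, separately measurable $F,f:X\times\Omega\to\mathbb R$.*

*(ii) $X$ has at most countably many faces.*

Proof: Under (ii), $X$ is a countable union of relatively open convex sets, and in particular is Borel. The restrictions of $F$ and $f$ to each of these sets are continuous in $x$, hence jointly measurable. So Theorem 2 gives (i).

Suppose that (ii) fails, and let $d$ be the least dimension in which $X$ has uncountably many faces. For a face $G$ of dimension $d$ put $L(G)=\operatorname{aff}(G\setminus\operatorname{ri}G)$, which may be empty. This set is the affine hull of finitely many faces of dimension less than $d$, so there are only countably many possibilities for it. Since $G$ is determined by $\operatorname{aff}G$, we have $L(G)\ne\operatorname{aff}G$ for uncountably many $G$.

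For each such $G$ choose a point $w\in\operatorname{ri}G\setminus L(G)$ and an affine function $a_w$ with $a_w(w)=1$ and $a_w=0$ on $L(G)$. Let

$$h_w=\max(a_w,0)\ \text{ on }G,\qquad h_w=0\ \text{ on }X\setminus G.$$

By (E), $h_w$ is convex. It vanishes outside $\operatorname{ri}G$. Hence for each $x$ there is at most one $w$ with $h_w(x)\neq0$.

Let $W$ be the uncountable set of the chosen points, and let $\Omega=W\times\{0,1\}$. Call a subset of $\Omega$ measurable if its symmetric difference with some set $A\times\{0,1\}$, $A\subset W$, is countable. This defines a σ-algebra which does not contain $W\times\{0\}$. Put

$$F=0,\qquad f(x,(w,i))=\|x-w\|+i\,h_w(x).$$

Then $f$ is convex. For fixed $x$ it differs from the measurable function $(w,i)\mapsto\|x-w\|$ at no more than one point, so it is separately measurable. But $\Phi=0$ on $W\times\{0\}$ and $\Phi=+\infty$ on $W\times\{1\}$. Thus (i) fails. q.e.d.

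Thus, under the assumptions of [1, Corollary 2], the unmodified optimal value is always measurable when $X$ is a polyhedron, but need not be when $X$ is a disc. The next examples concern the remaining hypotheses.

*Example 3.* The index $n$ in Corollary 1 and Theorem 2 cannot be lowered. On $X=[0,1]^n$ let $F=0$, let $f(x)$ be the first nonzero coordinate of $x$, and let $f(0)=1$. This function is semialgebraic and upper semicontinuous. It is convex by (E) and induction on $n$, being the sum of $x_1$ and the extension by zero of its restriction to the face $\{x_1=0\}$. Here

$$X_j=\{x\in X\mid x_1=\dots=x_j=0\}\qquad(j\le n).$$

So $\Phi_{n-1}=0$, whereas $\Phi=+\infty$.

*Example 4.* If $y:\Omega\to X$ is measurable, the constraint function $f=\|x-y(\omega)\|$ gives $\Phi(\omega)=\Phi_1(\omega)=F(y(\omega),\omega)$. An objective that has a measurable optimal value under all these constraints must therefore be sup-measurable. Similarly, take $\Omega=\mathbb R^n$ with its Borel sets, $F=0$ and $f=\|x-\omega\|$. Then $\Phi$ is finite exactly on $X$. So Theorem 2 fails for every convex $X$ that is not Borel.

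*Example 5.* We use a classical diagonal argument. Let $N$ be the set of irrationals in $X=[0,1]$. Let $W\subset2^{\mathbb N}\times2^{\mathbb N}\times N$ be closed and universal for the closed subsets of $2^{\mathbb N}\times N$. Put

$$B(\omega)=\{x\in N\mid(\omega,\omega,x)\in W\},\qquad\Omega=\{\omega\in2^{\mathbb N}\mid B(\omega)\text{ has at most one point}\},$$

and give $\Omega$ its relative Borel σ-algebra. Let $F=0$, and let $f(x,\omega)$ be $0$ on $B(\omega)$ and $1$ elsewhere. Then $f$ is jointly measurable. As a function of $x$ it is quasiconvex, lower semicontinuous and semialgebraic.

Suppose that $\{\Phi=+\infty\}=A\cap\Omega$ for a Borel set $A\subset2^{\mathbb N}$. There is a continuous bijection $\varphi$ from a closed set $H\subset N$ onto $A$ [5, 13.7]. The closed set $\{(\varphi(x),x)\mid x\in H\}$ is the section of $W$ at some $z$. Then $B(z)=\varphi^{-1}(\{z\})$. So $z\in\Omega$, and $\Phi(z)=+\infty$ if and only if $z\notin A$, a contradiction. Hence $\Phi$ is not measurable.

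Thus admissibility of $f$ cannot be dropped from Theorem 2, nor upper semicontinuity of $f$ from Corollary 1. If the value $1$ is replaced by $+\infty$, then $f$ becomes convex. So the finiteness of $f$ in Theorem 2 is essential too.

*Example 6.* Theorem 2 does not extend to infinite-dimensional compact convex sets. Let $X$ be the set of probability measures on $[0,1]$ with the weak topology, and let $F=0$. With $f$ from Example 1, use the constraint function $\int f(t,\omega)\,d\mu(t)$. It is jointly Borel, and it is affine and upper semicontinuous in $\mu$. The optimal value is the nonmeasurable function of Example 1.

**4.** Finally we turn to optimal solutions. Lemma 4 allows countably many inequalities together with a set-valued constraint.

<u>Theorem 4:</u> *Let $X\subset\mathbb R^n$ be a convex Borel set, and let $c$ be a measurable mapping with closed convex values. Let $F,f_1,f_2,\ldots:X\times\Omega\to\mathbb R$ be sup-measurable and convex or, more generally, sup-measurable, admissible and quasiconvex. Denote by $\Phi(\omega)$ the optimal value and by $M(\omega)$ the solution set of*

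$$\inf\{F(x,\omega)\mid x\in X\cap c(\omega),\ f_j(x,\omega)\le0\text{ for all }j\}.$$

*Then $\Phi$ and the set $\Omega_0=\{M\ne\emptyset\}$ are measurable, and there is a sequence of measurable optimal solutions on $\Omega_0$ whose values are dense in $M(\omega)$. If $X$ is bounded, then $\operatorname{cl}M$ is measurable as a single-valued mapping from $\Omega_0$ into the space of nonempty compact convex sets with the Hausdorff metric.*

Proof: By Lemma 4 the feasible set belongs to $\mathcal H$, and $\Phi$ is measurable as in (4). Put $g(x,\omega)=F(x,\omega)-\Phi(\omega)$ where $\Phi(\omega)$ is finite, and $g(x,\omega)=1$ elsewhere. This function is admissible, quasiconvex and sup-measurable. Since $M$ is the intersection of the feasible set with $\{g\le0\}$, Lemma 4 gives $M\in\mathcal H$. So $\Omega_0$ is measurable, and Lemma 3 provides the solutions $x_1,x_2,\dots$.

The polytope $\operatorname{conv}\{x_1(\omega),\dots,x_m(\omega)\}$ depends continuously on its generating points, and hence measurably on $\omega$. If $X$ is bounded, it converges to $\operatorname{cl}M(\omega)$ in the Hausdorff metric as $m\to\infty$. A pointwise limit of measurable mappings into a metric space is measurable. q.e.d.

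The last assertion includes the measurability of the solution set as a point of the hyperspace, which was left open in [1, §4]. In the continuous, compact setting considered there, it also follows from the theory of normal integrands [3].
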